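# On the largest stable subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a subdifferential stable if the subgradients of a pointwise limit of equi-Lipschitz functions are limits of subgradients of these functions. We prove that, among the subdifferentials in the sense of Ioffe defined for locally Lipschitz functions on Banach spaces, there is a largest stable one. It has closed graph, commutes with change of sign, satisfies the exact sum rule and supports the mountain pass theorem. It lies strictly between the approximate $G$-subdifferential and Clarke's generalized gradient. The proof rests on two finite dimensional results. The first says that the weak slope of a continuous function equals the least norm of a linear perturbation which makes the point critical. The second says that a Lipschitz function $f$ on $\mathbb R^n$, viewed as a function of $2n$ additional variables, has equi-Lipschitz smooth approximations with gradients bounded away from zero near a point if and only if both $f$ and $-f$ have positive weak slope there.

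**Keywords.** Banach space, subdifferential calculus, $G$-subdifferential, weak slope, derivate container, smoothing, mountain pass theorem.

**2020 Mathematics Subject Classification.** 49J52, 49J53, 58E05, 58C20.

## 1 Introduction

In [9] Ioffe axiomatized the notion of a subdifferential and singled out the approximate $G$-subdifferential $\partial_G$. For locally Lipschitz functions it is the only subdifferential which has closed graph, can be trusted on every Banach space and is tight. He also pointed out that without tightness only a minimality statement survives. Now tightness means that subgradients come from approximate local minima, so a subdifferential intended to detect saddle points cannot be tight. The theory thus describes the bottom of the range of possible subdifferentials, and we ask what is at the top.

The usual large subdifferential is Clarke's generalized gradient $\partial_C$. It lacks a basic property of $\partial_G$, established in [7, 11]: subgradients of a limit function are limits of subgradients of the approximating functions. We call this property *stability*. It is what ties a subdifferential to the derivatives of smooth functions. Vichery [16] used the microlocal theory of sheaves to construct a stable subdifferential between $\partial_G$ and $\partial_C$ in finite dimensions, and remarked that it appeared to be the largest one known. A closely related question comes from Warga's derivate containers [17]: which vectors are limits of gradients for *every* smooth approximation of a given function?

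We prove the following.

**A.** *Among the subdifferentials of locally Lipschitz functions on Banach spaces that are stable under pointwise limits of equi-Lipschitz nets, there is a largest one, $\partial_T$. Its graph is closed, and*
$$\partial_T(-f)=-\partial_Tf,\qquad \partial_T(f+g)(x)\subset\partial_Tf(x)+\partial_Tg(x).$$

No calculus rule beyond Ioffe's axioms is required of the competitors. The description of $\partial_T$ uses the weak slope $|df|$ of metric critical point theory [6, 10, 12].

**B.** *If $f$ is a continuous function on a finite dimensional normed space, then*
$$|df|(x)=\min\{\|p\|:\ |d(f-p)|(x)=0\}\qquad(\min\emptyset=\infty).$$

**C.** *If $f$ is Lipschitz on $\mathbb R^n$, then $p\notin\partial_Tf(x)$ if and only if both $f-p$ and $p-f$ have positive weak slope at $x$. This happens if and only if $f$, viewed as a function on $\mathbb R^n\times\mathbb R^{2n}$, is a uniform limit of equi-Lipschitz smooth functions whose gradients stay away from $(p,0)$ near $(x,0)$.*

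Statement B gives the weak slope an exact calculus in finite dimensions. For instance, if $x$ is a critical point of $f+g$, with $f$ continuous and $g$ Lipschitz, then it is a critical point of both $f-p$ and $g+p$ for some $p$. Statement C identifies the intersection of the derivate containers, provided additional variables are allowed.

The paper is organized as follows.

*Part 1. Finite dimensional theory:* § 2. Basic definitions. § 3. A dual formula for the weak slope. § 4. Stability and calculus. § 5. Smoothing.

*Part 2. Banach spaces:* § 6. Lifting. § 7. The main theorem. § 8. Minimax values and examples. § 9. Comments.

The core of the argument is in § 3, where B is proved, and in § 5, where C is proved. In §§ 6 and 7 we pass to arbitrary Banach spaces and prove A. In § 8 we prove a minimax theorem and separate $\partial_T$ from $\partial_G$, $\partial_C$ and Vichery's subdifferential. Extended-real-valued functions are not considered.

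**Notation.** All spaces are real. The letters $X,Y$ denote Banach spaces and $E,L$ finite dimensional normed spaces. $B(x,r)$ is the open ball and $|\cdot|$ is the Euclidean norm. We write $f-p$ for $f-\langle p,\cdot\rangle$. The space $X\times X^*$ carries the product of the norm and the weak* topologies.

# Part 1. Finite dimensional theory

## 2 Basic definitions

We recall [9, Definition 2.1] for locally Lipschitz functions, for which the axiom (S1) is void.

**Definition 2.1.** A *subdifferential* assigns a set $\partial f(x)\subset X^*$ to every locally Lipschitz function $f$ on a Banach space $X$ and every $x\in X$, subject to the following conditions.

- (S2) $\partial f(x)$ depends only on the germ of $f$ at $x$.
- (S3) For convex $f$ it is the subdifferential of convex analysis.
- (S4) $0\in\partial f(x)$ at every local minimizer $x$.
- (S5a) If $f(x)=\lambda g(Ax+b)+\langle\ell,x\rangle+\alpha$, where $\lambda>0$ and $A:X\to Y$ is a bounded linear surjection, then $\partial f(x)=\lambda A^*\partial g(Ax+b)+\ell$.
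- (S5b) If $f(x,y)=g(x)+h(y)$, then $\partial f(x,y)\subset\partial g(x)\times\partial h(y)$.
- (S6) If $f$ is $K$-Lipschitz near $x$, then $\|x^*\|\le K$ for all $x^*\in\partial f(x)$.

By [9, Proposition 2.4],
$$\partial f(x)\subset\{f'(x)\}\quad\text{if } f \text{ is of class } C^1. \tag{2.1}$$
By (S2) and Lipschitz extension, we may assume in local questions that functions are globally Lipschitz.

**Definition 2.2.** A subdifferential is *robust* if $\operatorname{Graph}\partial f$ is always closed in $X\times X^*$. It satisfies the *sum rule* if always $\partial(f+g)(x)\subset\partial f(x)+\partial g(x)$. It is *stable* if
$$\operatorname{Graph}\partial f\subset\operatorname{cl}\bigcup_\alpha\operatorname{Graph}\partial f_\alpha$$
whenever a net $(f_\alpha)$ of functions on $X$ with a common Lipschitz constant converges pointwise to $f$.

Applying the last property to subnets, we see that every neighborhood of a point of $\operatorname{Graph}\partial f$ eventually meets $\operatorname{Graph}\partial f_\alpha$.

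**Definition 2.3** ([6, 10, 12]). Let $f$ be continuous near $x\in E$. A *deformation of rate* $\sigma\ge0$ for $f$ at $x$ is a continuous map $H:B(x,\rho)\times[0,\rho]\to E$, with $\rho>0$, such that
$$\|H(u,t)-u\|\le t,\qquad f(H(u,t))\le f(u)-\sigma t .$$
The *weak slope* $|df|(x)$ is the supremum of the rates of all deformations at $x$.

The weak slope is lower semicontinuous in $x$ and vanishes at local minimizers. Its vanishing is not affected by bi-Lipschitz changes of variables. It is also clear that
$$|d(f+g)|(x)\ge|df|(x)-K\quad\text{if } g \text{ is } K\text{-Lipschitz near } x. \tag{2.2}$$

**Definition 2.4.** For $f$ continuous near $x\in E$ we set
$$\partial_Wf(x)=\{p\in E^*:\ |d(f-p)|(x)=0\},\qquad \partial_Tf(x)=\partial_Wf(x)\cup\big(-\partial_W(-f)(x)\big).$$

Elements of $\partial_Wf(x)$ will be called *$W$-subgradients*. Lower semicontinuity and (2.2) have three immediate consequences:

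- the graph of $\partial_Wf$ is closed;
- $\partial_W(f+\varphi)(x)=\partial_Wf(x)+\varphi'(x)$ if $\varphi$ is of class $C^1$;
- $W$-subgradients of a $K$-Lipschitz function have norm at most $K$.

## 3 A dual formula for the weak slope

Suppose that $f$ has no $W$-subgradients of norm less than $c$. Then each $f-p$ with $\|p\|<c$ has deformations of positive rate, but the rates may be very small and the deformations unrelated to each other. We have to produce from them one deformation for $f$ of rate close to $c$. We first extract topological information which does not involve the rates.

**Lemma 3.1.** *Let $O\subset E$ be an open ball. Let $g$ be continuous near $\overline O$ and have no $W$-subgradient of norm less than $c>0$ at any point of $\overline O$. Let $\chi\ge0$ be a $C^1$ function with compact support in $O$ and $\|\chi'\|<c$. Then for every $a\in\mathbb R$ the inclusion of*
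$$A_0=\{h\in O: g(h)<a\}\quad\text{in}\quad A_1=\{h\in O:g(h)<a+\chi(h)\}$$
*is a weak homotopy equivalence.*

*Proof.* It suffices to show that every continuous map $\omega:(D^k,S^{k-1})\to(A_1,A_0)$, $k\ge0$, is homotopic through maps of pairs to a map into $A_0$.

Since $|dg|$ is positive and lower semicontinuous on $\overline O$, it exceeds some $\sigma_0>0$ there. Take a Lipschitz function $\beta\ge0$ which vanishes near $\omega(D^k)\cup\operatorname{supp}\chi$ and equals $2$ near the boundary of $O$. Choose $\varepsilon>0$ so small that $\varepsilon\operatorname{Lip}\beta<\sigma_0$ and
$$g\le a+\chi-\varepsilon\ \text{ on }\omega(D^k),\qquad g\le a-2\varepsilon\ \text{ on }\omega(S^{k-1}).$$
Define on $O$
$$\psi=\frac{g-a+2\varepsilon}{\chi+\varepsilon}.$$
Then $\{\psi\le1\}\subset A_1$ and $\{\psi\le0\}\subset A_0$. Moreover $\psi+\beta\le1$ on $\omega(D^k)$ and $\psi\le0$ on $\omega(S^{k-1})$. The set $Q=\{h\in O:\psi\ge0,\ \psi+\beta\le1\}$ is compact.

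We claim that near each $h_0\in Q$ there is a continuous map $H(h,t)$, defined for small $t\ge0$, such that $\|H(h,t)-h\|\le t$ and both $\psi$ and $\psi+\beta$ are strictly smaller at $H(h,t)$ than at $h$ when $t>0$.

If $h_0\notin\operatorname{supp}\chi$, take a deformation of rate $\sigma_0$ for $g$. It lowers $\psi$ by at least $\sigma_0t/\varepsilon$, which exceeds any possible increase of $\beta$.

If $h_0\in\operatorname{supp}\chi$, then $\beta=0$ near $h_0$. The functional $p=\psi(h_0)\chi'(h_0)$ has norm less than $c$, so $g-p$ has a deformation $H$ of some rate $\sigma_1>0$ at $h_0$. For $h'=H(h,t)$ we have
$$(\chi(h')+\varepsilon)\big(\psi(h')-\psi(h)\big)=g(h')-g(h)-\psi(h)\big(\chi(h')-\chi(h)\big).$$
When $h$ is close to $h_0$ and $t$ is small, the last product differs from $\langle p,h'-h\rangle$ by at most $\sigma_1t/2$. The right side is then at most $-\sigma_1t/2$, and the claim follows.

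Choose finitely many such maps $H_1,\dots,H_m$ with values in $O$. Choose small continuous functions $\vartheta_i\ge0$, compactly supported in the corresponding neighborhoods, with $\sum\vartheta_i>0$ on $Q$. Let $\Theta^i_s(h)=H_i(h,s\vartheta_i(h))$, extended by the identity, and put
$$\Theta_s=\Theta_s^m\circ\dots\circ\Theta^1_s,\qquad 0\le s\le1.$$
This is a homotopy of $O$ which starts at the identity and increases neither $\psi$ nor $\psi+\beta$. If $h\in Q$, the first factor with $\vartheta_i(h)>0$ strictly lowers $\psi$. By compactness, $\psi\circ\Theta_1\le\psi-\eta$ on $Q$ for some $\eta>0$.

Apply this homotopy to $\omega$ more than $1/\eta$ times in succession. The disc remains in $\{\psi+\beta\le1\}\subset A_1$ and its boundary remains in $\{\psi\le0\}\subset A_0$. At the end the whole disc lies in $\{\psi<0\}\subset A_0$. $\square$

We shall use the following case of Uspenskij's selection theorem [15]. *If $P$ is a finite dimensional metrizable space, $Z$ is a Banach space, and $\Omega\subset P\times Z$ is an open set whose fibers over $P$ are nonempty and contractible, then $\Omega$ contains the graph of a continuous map $P\to Z$.*

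**Proposition 3.2** (Descent with parameters). *Let $P$ be a finite dimensional metrizable space, and let $g:P\times B(0,2r)\to\mathbb R$ be continuous, where $B(0,2r)\subset E$. Assume that no function $g(\xi,\cdot)$ has a $W$-subgradient of norm less than $c$ at any point. Then for every $\sigma\in(0,c)$ there is a continuous $D:P\times[0,r]\to E$ such that*
$$\|D(\xi,t)\|\le t,\qquad g(\xi,D(\xi,t))\le g(\xi,0)-\sigma t .$$

*Proof.* By mollifying a cone we find a smooth $\chi\ge0$ with compact support in $B(0,1)$ such that $\|\chi'\|<c$ and $\chi(0)>\sigma$. For $\xi\in P$ and $0<t\le r$ apply Lemma 3.1 to $g(\xi,\cdot)$, with $O=B(0,t)$, $a=g(\xi,0)-\sigma t$ and the function $t\chi(\cdot/t)$. We obtain sets $A_0\subset A_1$ depending on $(\xi,t)$, and $0\in A_1$.

Let $Z$ be the Banach space of continuous paths $\gamma:[0,1]\to E$ with $\gamma(0)=0$, and put
$$\Omega_{\xi,t}=\{\gamma\in Z:\ \gamma([0,1])\subset A_1,\ \gamma(1)\in A_0\}.$$
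These sets are the fibers of an open subset of $P\times(0,r]\times Z$, because they are defined by strict inequalities between continuous functions.

The set $\Omega_{\xi,t}$ is the homotopy fiber of the inclusion $A_0\subset A_1$ over $0$. By Lemma 3.1 it is nonempty and weakly contractible. Being open in a Banach space, it has the homotopy type of a CW complex and is therefore contractible.

Take a continuous selection $\gamma_{\xi,t}\in\Omega_{\xi,t}$ and set $D(\xi,t)=\gamma_{\xi,t}(1)$, $D(\xi,0)=0$. Continuity at $t=0$ follows from $\|D(\xi,t)\|\le t$. $\square$

**Theorem 3.3** (Dual formula). *If $f$ is continuous near $x\in E$, then*
$$|df|(x)=\min\{\|p\|:\ p\in\partial_Wf(x)\}\qquad(\min\emptyset=\infty).$$

*Proof.* The inequality $\le$ follows from (2.2). Let $c>0$ be smaller than the right side. Since the graph of $\partial_Wf$ is closed, there is an $r>0$ such that $f$ has no $W$-subgradient of norm less than $c$ in $B(x,3r)$. Apply Proposition 3.2 with $P=B(x,r)$ and $g(u,h)=f(u+h)$. For each $\sigma<c$ we get a deformation $H(u,t)=u+D(u,t)$ of rate $\sigma$, defined on $B(x,r)\times[0,r]$. $\square$

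## 4 Stability and calculus

**Theorem 4.1** (Stability). *Let a net of continuous functions $f_\alpha$ converge to $f$ uniformly near $x\in E$, and let $p\in\partial_Wf(x)$. Then every neighborhood of $(x,p)$ eventually meets $\operatorname{Graph}\partial_Wf_\alpha$.*

*Proof.* We may take $p=0$. If the assertion fails, there are $r,c>0$ such that $f$ is uniformly approximable on $B(x,3r)$ by functions with no $W$-subgradient of norm less than $c$ there. Fix $\sigma\in(0,c)$ and put $t_k=2^{-k}r$, $k\ge1$. Choose such functions $f_k$ with $|f_k-f|\le\sigma t_{k+1}/8$. By the proof of Theorem 3.3, $f_k$ has a deformation $H_k$ of rate $\sigma$ defined on $B(x,r)\times[0,r]$.

For $u\in B(x,r/2)$ and $t=(1-\lambda)t_k+\lambda t_{k+1}$, $0\le\lambda\le1$, set
$$H(u,t)=H_{k+1}\big(H_k(u,(1-\lambda)t),\lambda t\big),$$
and let $H(u,0)=u$. The definitions agree at the points $t_k$, and $\|H(u,t)-u\|\le t$. Hence $H$ is continuous. Furthermore,
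$$f(H(u,t))\le f(u)-\sigma t+\sigma t_{k+1}/2\le f(u)-\sigma t/2 .$$
This contradicts $|df|(x)=0$. $\square$

**Theorem 4.2** (Restriction). *Let $f$ be continuous near $(x,0)\in E\times L$ and $K$-Lipschitz in the second variable there. Put $f_0=f(\cdot,0)$. Then for every $p\in\partial_Wf_0(x)$ there is a $q$ with $(p,q)\in\partial_Wf(x,0)$.*

*Proof.* We may take $p=0$ and use Euclidean norms. Suppose there is no such $q$. Since the graph of $\partial_Wf$ is closed, there are $c\in(0,1)$ and a neighborhood of $(x,0)$ in which $f$ has no $W$-subgradient $(p',q')$ with $|p'|<c$ and $|q'|\le K+1$. In this neighborhood the functions
$$f(u,y)+K\big(|y|^2+k^{-2}\big)^{1/2},\qquad k=1,2,\dots,$$
have no $W$-subgradient of norm less than $c$. By Theorem 4.1 their limit $F(u,y)=f(u,y)+K|y|$ has a deformation $H=(H^1,H^2)$ of some rate $\sigma>0$ at $(x,0)$. Since $f_0(u)\le F(u,y)$, we get
$$f_0\big(H^1((u,0),t)\big)\le F\big(H((u,0),t)\big)\le f_0(u)-\sigma t .$$
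Thus $|df_0|(x)>0$, a contradiction. $\square$

**Corollary 4.3** (Sum rule). *If $f$ is continuous and $g$ is Lipschitz near $x\in E$, then*
$$\partial_W(f+g)(x)\subset\partial_Wf(x)+\partial_Wg(x).$$

*Proof.* Let $p\in\partial_W(f+g)(x)$ and apply Theorem 4.2 to $f(u)+g(u+y)$. In the variables $u$ and $z=u+y$, the conclusion says that for some $q$ the function
$$\big(f(u)-\langle p-q,u\rangle\big)+\big(g(z)-\langle q,z\rangle\big)$$
has zero weak slope at $(x,x)$. A deformation for either summand gives one for the sum. Hence $p-q\in\partial_Wf(x)$ and $q\in\partial_Wg(x)$. $\square$

## 5 Smoothing

By a *smoothing* of a Lipschitz function on a Euclidean space we mean a sequence of $C^\infty$ functions which have a common Lipschitz constant and converge to it uniformly. For $f$ on $\mathbb R^n$, let $\hat f$ be the function $\hat f(x,y)=f(x)$ on $\mathbb R^n\times\mathbb R^{2n}$.

**Theorem 5.1** (Smoothing theorem). *Let $f$ be Lipschitz on $\mathbb R^n$. The following are equivalent:*

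(a) $p\notin\partial_Tf(\bar x)$;

(b) *there are a smoothing $(G_j)$ of $\hat f$ and $r,c>0$ such that $|\nabla G_j(x,y)-(p,0)|\ge c$ for all $j$, all $y$ and all $x\in B(\bar x,r)$.*

The difficulty is that a deformation need not be injective, whereas the gradient flow of a smooth function is. We shall use $2n-1$ of the new variables to turn the deformations into a diffeomorphism, and the last one to turn the diffeomorphism into a flow. First we need descent maps whose derivatives are bounded independently of the scale. Write $f^\delta(x)=f(\delta x)/\delta$.

**Lemma 5.2.** *Let $f$ be $1$-Lipschitz on $\mathbb R^n$ with $|df|(0)>0$. There are $r,C>0$ such that for every sufficiently small $\delta>0$ there is a smooth map $a:\mathbb R^n\to\mathbb R^n$ with $|a|\le C$, $\|a'\|\le C$ and*
$$f^\delta(x+a(x))\le f^\delta(x)-1\quad\text{for }|x|\le r/\delta .$$

*Proof.* Let $H$ be a deformation of rate $\sigma>0$ defined on $B(0,\rho)\times[0,\rho]$. Put
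$$\tau=2/\sigma,\quad N=4^n,\quad\varepsilon=1/(3N),\quad \ell=2N(\tau+1),\quad Q_i=[-i\ell,i\ell]^n .$$
Fix a continuous $\vartheta:\mathbb R^n\to[0,1]$ equal to $1$ on $Q_1$ and compactly supported in $\operatorname{int}Q_2$.

Let $\mathcal G$ be the family of the functions $g=f^\delta(z+\cdot)-f^\delta(z)$ on $Q_3$, where $|z|\le\rho/(2\delta)$ and $\delta\le\delta_0$. Here $\delta_0$ is so small that always $z+Q_3\subset B(0,\rho/\delta)$ and $\delta\tau\le\rho$. For such a $g$ the continuous map
$$e(h)=\delta^{-1}H\big(\delta(z+h),\delta\tau\vartheta(h)\big)-z-h$$
satisfies $|e|\le\tau\vartheta$ and $g(h+e(h))\le g(h)-2\vartheta(h)$ on $Q_2$.

By the Arzelà–Ascoli theorem, $\mathcal G$ contains a finite $\varepsilon$-net for the uniform norm. Approximate the maps $e$ of its members to within $\varepsilon$ by smooth maps with compact support in $\operatorname{int}Q_2$. We obtain a finite list $e_1,\dots,e_m$, with $|e_j|\le\tau+1$, such that each $g\in\mathcal G$ satisfies for some $j$
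$$g(h+e_j(h))\le g(h)-2\vartheta(h)+3\varepsilon,\qquad h\in Q_2. \tag{5.1}$$

Now fix $\delta$ and choose such an index $j(z)$ for each $z\in\ell\mathbb Z^n$ with $|z|\le\rho/(2\delta)$. Split these points into $N$ classes modulo $4\ell\mathbb Z^n$, and let
$$\Phi_i(x)=x+\sum_{z\text{ in class }i}e_{j(z)}(x-z),\qquad a=\Phi_N\circ\dots\circ\Phi_1-\mathrm{id}.$$
The terms of each sum have disjoint supports and come from a fixed finite list. Hence $a$ and $a'$ are bounded independently of $\delta$.

Let $|x|\le\rho/(4\delta)$. For small $\delta$, one of our lattice points $z$ satisfies $\|x-z\|_\infty\le\ell/2$. The maps $\Phi_i$ move $x$ by at most $N(\tau+1)=\ell/2$ in total, so the point stays in $z+Q_1$. By (5.1), each $\Phi_i$ raises $f^\delta$ by at most $3\varepsilon$, and the one whose class contains $z$ lowers it by at least $2-3\varepsilon$. The total change is at most $-2+3N\varepsilon=-1$. $\square$

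*Proof of Theorem 5.1.* (b) ⇒ (a). By Theorem 4.1, both functions $\pm(\hat f-(p,0))$ have deformations of positive rate at $(\bar x,0)$. Their first components, restricted to $y=0$, are deformations for $\pm(f-p)$.

(a) ⇒ (b). We may assume that $\bar x=0$, $p=0$ and $f$ is $1$-Lipschitz. Applying Lemma 5.2 to $f$ and $-f$, we get for each small $\delta$ smooth maps $a_+,a_-$, bounded by $C$ together with their derivatives, such that
$$f^\delta(x+a_+(x))\le f^\delta(x)-1,\qquad f^\delta(x+a_-(x))\ge f^\delta(x)+1\qquad(|x|\le r/\delta). \tag{5.2}$$
All constants below are independent of $\delta$.

*Step 1: auxiliary vector fields.* Let $d=2n-1$ and write $w=(x,v)\in\mathbb R^n\times\mathbb R^d$.

Consider a solution of $\dot t=-\sin\pi t$ on a time interval of length at least $1$. The function $-\cos\pi t$ does not increase along it. Either the solution stays within $1/10$ of a single integer, or it spends time at least $1/20$ at distance at least $1/20$ from $\mathbb Z$. In the second case $-\cos\pi t$ drops by at least $c_0=\frac{\pi}{20}\sin^2\frac{\pi}{20}$. Set
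$$\kappa(v)=-\frac{2C+7}{c_0}\sum_{i=1}^d\cos\pi v_i,\qquad F(x,v)=f^\delta(x)+\kappa(v).$$

Choose $\mu>0$ with $\mu C\le1/10$ and $\mu C\operatorname{Lip}\kappa\le1/4$. Even integers attract and odd integers repel solutions of $\dot t=-\sin \pi t$. So we can choose $T\ge1$ such that the flow for time $T$ carries the $1/10$-neighborhood of each even integer into its $\mu/(4\sqrt n)$-neighborhood, and the flow for time $-T$ does the same for odd integers. Let $R$ be the diffeomorphism which fixes $x$ and applies the time $T$ flow to each $v_i$.

Let $M_+$ be the set of $m\in\mathbb Z^d$ with at least $n$ even coordinates, and let $M_-$ be its complement. Each $m\in M_-$ has at least $n$ odd coordinates. Let $J_m:\mathbb R^n\to\mathbb R^d$ be the coordinate embedding onto the first $n$ positions where $m$ is even if $m\in M_+$, and where $m$ is odd if $m\in M_-$.

Fix a smooth $\zeta:\mathbb R^d\to[0,1]$ equal to $1$ on $[-\frac15,\frac15]^d$ and supported in $(-\frac25,\frac25)^d$. Fix a smooth compactly supported $\nu:\mathbb R^n\to\mathbb R^n$ with $|\nu|\le C+2$ and $\nu(\xi)=\xi$ for $|\xi|\le C+1$. Define the vector fields
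$$U_\pm(x,v)=\Big(0,\ \mu\sum_{m\in M_\pm}\zeta(v-m)J_ma_\pm(x)\Big),$$
$$V_\pm(x,v)=\Big(\sum_{m\in M_\pm}\zeta(v-m)\,\nu\big(J_m^{*}(v-m)/\mu\big),\ 0\Big).$$
Let $S_\pm$ be the time one map of $U_\pm$ followed by the time one map of $V_\pm$. The first map records the vector $a_\pm(x)$ in the variable $v$, and the second moves $x$ by the recorded vector.

The maps $S_\pm$ move $x$ by at most $C+2$ and $v$ by at most $\mu C$. Therefore
$$|F\circ S_\pm-F|\le C+3. \tag{5.3}$$
Suppose now that $m\in M_\pm$, $\|v-m\|_\infty\le1/10$ and $|J_m^*(v-m)|\le\mu/4$. Then
$$S_\pm(x,v)=\big(x+a_\pm(x)+J_m^*(v-m)/\mu,\ \ v+\mu J_ma_\pm(x)\big).$$
If also $|x|\le r/\delta$, then (5.2) gives, respectively,
$$F(S_+w)\le F(w)-\tfrac12,\qquad F(S_-w)\ge F(w)+\tfrac12. \tag{5.4}$$

*Step 2: a diffeomorphism which lowers $F$.* Let $\Theta=S_+\circ R\circ S_-^{-1}$. We claim that
$$F(\Theta w)\le F(w)-\tfrac12\qquad\text{if }|x|\le r/\delta-C-2. \tag{5.5}$$
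Put $w'=(x',v')=S_-^{-1}w$ and $w''=(x',v'')=Rw'$. Then $|x'|\le r/\delta$ and
$$F(\Theta w)-F(w)=\big[F(S_+w'')-F(w'')\big]+\big[\kappa(v'')-\kappa(v')\big]-\big[F(S_-w')-F(w')\big].$$
The middle bracket is nonpositive. If it is at most $-(2C+7)$, then (5.3) gives (5.5). Otherwise $v'$ and $v''$ lie within $1/10$ of the same $m\in\mathbb Z^d$ in each coordinate, and there are two cases.

- If $m\in M_+$, then $S_-w'=w'$, and $|J_m^*(v''-m)|\le\mu/4$ by the choice of $T$. The first inequality of (5.4) applies to $w''$.
- If $m\in M_-$, then $S_+w''=w''$, and $|J_m^*(v'-m)|\le\mu/4$. The second inequality of (5.4) applies to $w'$.

In both cases (5.5) follows.

*Step 3: from the diffeomorphism to a flow.* The map $\Theta$ is a composition of five time one maps of smooth vector fields. These fields and their first derivatives are bounded independently of $\delta$. We multiply them by smooth functions of $s$ which have integral one and consecutive disjoint supports in $(0,1)$, and add the results. This gives a field $W_s(w)$ whose flow $\Theta_s$ satisfies $\Theta_0=\mathrm{id}$ and $\Theta_1=\Theta$. Extend it $1$-periodically in $s$ and put $\widetilde W(w,s)=(W_s(w),1)$. The field $\widetilde W$ on $\mathbb R^{n}\times\mathbb R^{2n}$ is bounded and Lipschitz uniformly in $\delta$.

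Define $G$ by
$$G(\Theta_sw,s)=(1-s)F(w)+sF(\Theta w),\qquad0\le s\le1. \tag{5.6}$$
Since $G(\cdot,0)=G(\cdot,1)=F$, this function extends periodically in $s$. The maps $F$, $\Theta$ and $(w,s)\mapsto\Theta_s^{-1}w$ are uniformly Lipschitz, while $\kappa$ and $\Theta_s-\mathrm{id}$ are uniformly bounded. Hence
$$\operatorname{Lip}G\le C_1,\qquad |G(x,v,s)-f^\delta(x)|\le C_1$$
for some constant $C_1$.

Differentiating (5.6) in $s$ and using (5.5), we obtain $\langle\nabla G,\widetilde W\rangle\le-1/2$ almost everywhere on $\{|x|\le3r/(4\delta)\}$, provided $\delta$ is small. Mollify $G$ at a fixed radius $\eta\le1$ with $C_1\eta\operatorname{Lip}\widetilde W\le1/4$. The resulting smooth function $\widetilde G$ satisfies $\langle\nabla\widetilde G,\widetilde W\rangle\le-1/4$ on $\{|x|\le r/(2\delta)\}$.

The functions $\delta\widetilde G(\cdot/\delta)$ are $C_1$-Lipschitz and differ from $\hat f$ by at most $2C_1\delta$. Their gradients have norm at least $(4\sup|\widetilde W|)^{-1}$ on $\{|x|\le r/2\}$. Letting $\delta\to0$ along a sequence we get (b). $\square$

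**Corollary 5.3.** *If $\partial$ is a stable subdifferential and $f$ is locally Lipschitz on a finite dimensional space, then $\partial f(x)\subset\partial_Tf(x)$.*

*Proof.* We may assume that $f$ is Lipschitz on $\mathbb R^n$. Let $p\notin\partial_Tf(x)$ and take the smoothing given by Theorem 5.1. By (2.1) and stability, $(p,0)\notin\partial\hat f(x,0)$. By (S5a), $\partial\hat f(x,0)=\partial f(x)\times\{0\}$. $\square$

This argument uses the axioms and stability on finite dimensional spaces only.

**Remark 5.4.** Every smoothing $(G_j)$ of $\hat f$ generates a derivate container at $(x,0)$, namely the set of limits of sequences $\nabla G_{j_k}(w_k)$ with $j_k\to\infty$ and $w_k\to(x,0)$. The intersection of these sets over all smoothings is $\partial_Tf(x)\times\{0\}$. Indeed, the argument for (b) ⇒ (a) shows that each of them contains this set. Theorem 5.1 excludes the other vectors $(p,0)$, and ordinary mollification excludes the vectors $(p,q)$ with $q\neq0$.

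# Part 2. Banach spaces

## 6 Lifting

From now on functions are locally Lipschitz on a Banach space $X$. For a finite dimensional subspace $L\subset X$, let $|df|_L(u)$ and $\partial^Lf(u)\subset L^*$ be the weak slope and the set of $W$-subgradients at $0$ of the function $h\mapsto f(u+h)$ on $L$.

**Lemma 6.1.** *Let $|df|_{L}\ge c>0$ on an open set $U$, and let $L'\supset L$ be finite dimensional. Then $|df|_{L'}\ge c$ on $U$, and $\|p|_L\|\ge c$ whenever $u\in U$ and $p\in\partial^{L'}f(u)$.*

*Proof.* Apply Proposition 3.2 to $g(\xi,h)=f(u+\xi+h)$, where $\xi$ and $h$ range over small balls of $L'$ and $L$. Its hypothesis holds by (2.2). The maps $\xi+D(\xi,t)$ are deformations in $L'$ of any rate $\sigma<c$, which proves the first assertion.

If $\|p|_L\|<c$, extend $p$ to $X$. Then $|d(f-p)|_L\ge c-\|p|_L\|>0$ on $U$. By the first assertion $|d(f-p)|_{L'}(u)>0$, so $p\notin\partial^{L'}f(u)$. $\square$

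**Definition 6.2.** Set
$$sf(x)=\sup_{L,U}\ \inf_{u\in U}|df|_L(u),$$
where $L$ runs through the finite dimensional subspaces of $X$ and $U$ through the neighborhoods of $x$. Define
$$\partial_Wf(x)=\{x^*\in X^*:\ s(f-x^*)(x)=0\},\qquad\partial_Tf(x)=\partial_Wf(x)\cup\big(-\partial_W(-f)(x)\big).$$
We call $\partial_T$ the *topological subdifferential*.

If $\dim X<\infty$, then $sf=|df|$ by Lemma 6.1 and lower semicontinuity. So Definitions 2.4 and 6.2 agree.

Let us say that a net $(u_\alpha,L_\alpha,p_\alpha)$ is *admissible for $f$ at $x$* if $u_\alpha\to x$, every vector of $X$ eventually belongs to $L_\alpha$, and $p_\alpha\in\partial^{L_\alpha}f(u_\alpha)$. It *converges* to $x^*$ if $\langle p_\alpha,h\rangle\to\langle x^*,h\rangle$ for every $h\in X$. The norms of the $p_\alpha$ are eventually bounded by a Lipschitz constant of $f$. By the Hahn–Banach and Alaoglu theorems, every admissible net therefore has a convergent subnet.

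**Proposition 6.3.** *The set $\partial_Wf(x)$ consists precisely of the limits of admissible nets. Moreover,*
$$sf(x)=\min\{\|x^*\|:x^*\in\partial_Wf(x)\}, \tag{6.1}$$
*and each $p\in\partial^Lf(x)$ is the restriction to $L$ of an element of $\partial_Wf(x)$.*

*Proof.* Let $x^*\in\partial_Wf(x)$. For every $L$ and $\varepsilon>0$ there is a $u\in B(x,\varepsilon)$ with $|d(f-x^*)|_L(u)<\varepsilon$. Theorem 3.3 gives $p\in\partial^Lf(u)$ with $\|p-x^*|_L\|<\varepsilon$. These triples, indexed by $(L,\varepsilon)$, form an admissible net converging to $x^*$.

If $x^*\notin\partial_Wf(x)$, then $|d(f-x^*)|_L\ge c>0$ near $x$ for some $L$. By Lemma 6.1, every admissible net eventually satisfies $\|(p_\alpha-x^*)|_L\|\ge c$. So it does not converge to $x^*$.

In (6.1) the inequality $\le$ follows from (2.2). For the converse, Theorem 3.3 yields as above an admissible net with $\limsup\|p_\alpha\|\le sf(x)$, and we pass to a convergent subnet.

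Finally, by Theorem 4.2 any $p\in\partial^Lf(x)$ extends to some $p_{L'}\in\partial^{L'}f(x)$ for each $L'\supset L$. The limit of a subnet of $(x,L',p_{L'})$ is the required element. $\square$

**Proposition 6.4.** *Both $\partial_W$ and $\partial_T$ are robust stable subdifferentials which satisfy the sum rule and are contained in $\partial_C$.*

*Proof.* Consider $\partial_W$ first. If $x^*\notin\partial_Cf(x)$, there are a unit vector $h$ and $\sigma>0$ such that
$$(f-x^*)(u+th)\le(f-x^*)(u)-\sigma t$$
for $u$ near $x$ and small $t>0$. Taking $L=\mathbb Rh$ we see that $x^*\notin\partial_Wf(x)$. Thus $\partial_W\subset\partial_C$.

*Axioms.* Properties (S2) and (S4) are clear. Together with the inclusion just proved they give (S3) and (S6). For (S5b), use subspaces of the form $L\times\{0\}$ and $\{0\}\times L$.

In (S5a) only the case $f=g\circ A$ needs proof. Elements of $\partial_Cf(x)$ vanish on $\ker A$, so they have the form $A^*y^*$. Replacing $g$ by $g-y^*$, we have to show that $sf(x)>0$ if and only if $sg(Ax)>0$.

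Suppose that $|dg|_L\ge c$ on a neighborhood $V$ of $Ax$. Choose a linear $j:L\to X$ with $Aj=\mathrm{id}$. Then $|df|_{j(L)}\ge c/\|j\|$ on $A^{-1}(V)$.

Conversely, suppose that $|df|_L\ge c$ on a neighborhood $U$ of $x$. Choose a linear $j:A(L)\to L$ with $Aj=\mathrm{id}$. A deformation $H$ for $f(u+\cdot)$ on $L$ gives the deformation $AH(jh,t/\|A\|)$ for $g(Au+\cdot)$ on $A(L)$. Hence $|dg|_{A(L)}\ge c/\|A\|$ on $A(U)$, which is a neighborhood of $Ax$ by the open mapping theorem.

*Robustness.* If $|d(f-x^*)|_L\ge c>0$ on an open set $U$, then by (2.2) the graph of $\partial_Wf$ misses the open set $U\times\{u^*:\|(u^*-x^*)|_L\|<c\}$.

*Sum rule.* Take an admissible net for $f+g$ converging to a given $x^*\in\partial_W(f+g)(x)$. By Corollary 4.3 its functionals split as $p_\alpha=q_\alpha+r_\alpha$, with $q_\alpha\in\partial^{L_\alpha}f(u_\alpha)$ and $r_\alpha\in\partial^{L_\alpha}g(u_\alpha)$. Pass to a subnet along which both parts converge and apply Proposition 6.3.

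*Stability.* Let $f_\alpha\to f$ be as in Definition 2.2, let $x^*\in\partial_Wf(x)$, and fix $L$ and $\varepsilon>0$. Choose $u\in B(x,\varepsilon)$ and $p\in\partial^Lf(u)$ with $\|p-x^*|_L\|<\varepsilon$. The net $(f_\alpha)$ converges uniformly on bounded subsets of $u+L$. By Theorem 4.1, for large $\alpha$ there are $u_\alpha\in B(x,\varepsilon)$ and $p_\alpha\in\partial^Lf_\alpha(u_\alpha)$ with $\|p_\alpha-x^*|_L\|<\varepsilon$. By Proposition 6.3, $p_\alpha$ extends to an element of $\partial_Wf_\alpha(u_\alpha)$.

Finally, $\partial_W\subset\partial_T\subset\partial_C$, because $\partial_C(-f)=-\partial_Cf$. This gives (S3), (S4) and (S6) for $\partial_T$. The remaining properties follow by applying those of $\partial_W$ to the functions involved and to their negatives. $\square$

## 7 The main theorem

**Theorem 7.1.** *On the class of locally Lipschitz functions on Banach spaces, $\partial_T$ is a stable subdifferential, and every stable subdifferential $\partial$ satisfies*
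$$\partial f(x)\subset\partial_Tf(x).$$
*Moreover $\partial_T$ is robust, satisfies the sum rule, and $\partial_T(-f)=-\partial_Tf$.*

*Proof.* In view of Definition 6.2 and Proposition 6.4, only the inclusion remains to be proved. Every Banach space is the image of some $\ell_1(\Gamma)$ under a bounded linear surjection $A$, and $A^*$ is injective. Since both $\partial$ and $\partial_T$ satisfy (S5a), we may assume that $X=\ell_1(\Gamma)$. It is enough to show, for Lipschitz $f$, that $0\notin\partial_Tf(x)$ implies $0\notin\partial f(x)$.

By Lemma 6.1 there are a single finite dimensional $L$ and $c,r>0$ such that
$$|df|_L\ge c\quad\text{and}\quad|d(-f)|_L\ge c\quad\text{on }B(x,2r).$$
Let $R$ be a bounded projection onto $L$. For finite $F\subset\Gamma$, let $P_F$ be the coordinate projection and put
$$T_F=P_F+(I-P_F)R,\qquad E_F=T_F(X).$$
The operators $T_F$ have finite rank, equal the identity on $L$, have norm at most $M=1+\|R\|$, and converge pointwise to $I$. So the functions $f\circ T_F$ are equi-Lipschitz and converge pointwise to $f$. Discarding an initial part of the net, we may assume that $T_Fu\in B(x,2r)$ for all $u\in B(x,r/M)$.

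Regard $T_F$ as a surjection onto $E_F$. For such $u$, (S5a) and Corollary 5.3 give
$$\partial(f\circ T_F)(u)=T_F^*\,\partial(f|_{E_F})(T_Fu)\subset T_F^*\Big(\partial^{E_F}f(T_Fu)\cup\big(-\partial^{E_F}(-f)(T_Fu)\big)\Big).$$
Since $T_F$ is the identity on $L$, Lemma 6.1 shows that each element $u^*$ of the right side satisfies $\|u^*|_L\|\ge c$. Thus all the graphs of $\partial(f\circ T_F)$ miss a fixed neighborhood of $(x,0)$. By stability, $0\notin\partial f(x)$. $\square$

For comparison we record the opposite extreme, which is essentially contained in [7, 9, 11].

**Proposition 7.2.** *The $G$-subdifferential is stable. It is contained in every robust subdifferential that satisfies the sum rule, in particular in $\partial_W$.*

*Proof.* Let $\partial$ satisfy the sum rule, let $f_\alpha\to f$ be as in Definition 2.2, and let $x^*\in\partial_Gf(x)$. Fix $L$ and $\varepsilon>0$. By tightness of $\partial_G$ [9, Proposition 10.4], there is a $w\in B(x,\varepsilon)$ which is a strict local minimizer of $f-x^*+2\varepsilon\|\cdot-w\|$ on $w+L$.

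For large $\alpha$, the same expression with $f_\alpha$ in place of $f$ has a local minimizer $w_\alpha\in B(x,\varepsilon)$ on $w+L$. Adding a large multiple of the distance to $w+L$ makes $w_\alpha$ an unconstrained local minimizer. By (S3), (S4) and the sum rule, some $u^*\in\partial f_\alpha(w_\alpha)$ satisfies $\|(u^*-x^*)|_L\|\le2\varepsilon$.

The first assertion follows by taking $\partial=\partial_G$, which satisfies the sum rule [9, Theorem 10.12]. The second follows by taking $f_\alpha=f$. $\square$

Thus the robust stable subdifferentials with the sum rule have a least element, $\partial_G$, and a greatest element, $\partial_T$.

## 8 Minimax values and examples

The next theorem contains the mountain pass theorem and the linking theorems with finite dimensional parameter sets.

**Theorem 8.1.** *Let $f$ be locally Lipschitz on a Banach space $X$. Let $\Sigma$ be a finite dimensional compact metric space, $\Sigma_0\subset\Sigma$ a nonempty closed set and $\gamma_0\in C(\Sigma,X)$. Denote by $\mathcal C$ the set of $\gamma\in C(\Sigma,X)$ equal to $\gamma_0$ on $\Sigma_0$, and assume that*
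$$m=\inf_{\gamma\in\mathcal C}\max_\Sigma f\circ\gamma>\max_{\Sigma_0}f\circ\gamma_0 .$$
*Then for every $\varepsilon>0$ there are $x\in X$ and $x^*\in\partial_Wf(x)\subset\partial_Tf(x)$ with $|f(x)-m|<\varepsilon$ and $\|x^*\|\le\varepsilon$.*

*Proof.* Put $\Psi(\gamma)=\max f\circ\gamma$. Ekeland's principle gives a $\gamma\in\mathcal C$ such that $\Psi(\gamma)<m+\varepsilon$ and
$$\Psi(\gamma')\ge\Psi(\gamma)-\varepsilon\|\gamma'-\gamma\|_\infty\quad\text{for all }\gamma'\in\mathcal C.$$
The set $M$ of maximizers of $f\circ\gamma$ is compact and misses $\Sigma_0$. By (6.1), it suffices to show that $sf\le\varepsilon$ at some point of $\gamma(M)$.

Assume the contrary. By compactness and Lemma 6.1, there are $L$ and $c>\varepsilon$ with $|df|_L\ge c$ near $\gamma(M)$. Take $\sigma\in(\varepsilon,c)$. Apply Proposition 3.2 to $g(\xi,h)=f(\gamma(\xi)+h)$, $h\in L$, where $\xi$ ranges over a small open neighborhood $P$ of $M$ disjoint from $\Sigma_0$.

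Let $\vartheta:\Sigma\to[0,1]$ be continuous, supported in $P$ and equal to $1$ near $M$. Put $\gamma_t(\xi)=\gamma(\xi)+D(\xi,t\vartheta(\xi))$ on $P$ and $\gamma_t=\gamma$ elsewhere. Then $\gamma_t\in\mathcal C$, $\|\gamma_t-\gamma\|_\infty\le t$ and $f\circ\gamma_t\le f\circ\gamma-\sigma t\vartheta$. For small $t$ this gives $\Psi(\gamma_t)\le\Psi(\gamma)-\sigma t$, a contradiction. $\square$

**Example 8.2** ($\partial_T\neq\partial_G$). For $f(x,y)=|x|-|y|$ we have
$$\partial_Gf(0)=[-1,1]\times\{\pm1\},\qquad\partial_G(-f)(0)=\{\pm1\}\times[-1,1].$$
Neither set contains $0$, but $0\in\partial_Wf(0)$. Indeed, a deformation of positive rate would carry a short segment of the $y$-axis centered at the origin to a curve in $\{f<0\}$ joining the upper and the lower half-planes. There is no such curve.

**Example 8.3** ($\partial_T\neq\partial_C$). The map $\Phi(z)=ze^{i\log|z|}$, $\Phi(0)=0$, is a bi-Lipschitz homeomorphism of $\mathbb C$. Hence $f=\operatorname{Re}\Phi$ and $-f$ have positive weak slope, and $0\notin\partial_Tf(0)$. On the other hand,
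$$f(\lambda e^{-i\log\lambda}z)=\lambda f(z)\quad\text{for all }\lambda>0.$$
So the nonempty convex set $\partial_Cf(0)$ is invariant under rotations and contains $0$.

**Example 8.4** (Homology does not suffice). Take a finite acyclic $2$-complex with nontrivial fundamental group, for instance a spine of the Poincaré homology sphere. Let $N$ be a smooth regular neighborhood of a copy of it in $S^5$. Choose a smooth $q$ on $S^5$ which has $0$ as a regular value and satisfies $\{q<0\}=\operatorname{int}N$. Let $f(x)=|x|\,q(x/|x|)$ on $\mathbb R^6$.

Then $0\in\partial_Wf(0)$. To see this, take a noncontractible loop in $\{f<0\}$ close to the origin. The cone over it with vertex $0$ is a singular disc in $\{f\le0\}$. A deformation of positive rate would push this disc into $\{f<0\}$ while keeping its boundary there, which is impossible.

However, $0$ is not in Vichery's homological subdifferential of $f$ at $0$. By [16, Definition 3.6 and Proposition 3.7], it is enough to check the following: for $\varphi$ of class $C^1$ with $|\varphi'(x)|$ small, the set $\{f-\varphi<(f-\varphi)(x)\}$ has acyclic intersections with a basis of neighborhoods of $x$.

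For $x\ne0$ this holds because $|\nabla f|$ is bounded away from zero, so that $f-\varphi$ is a submersion near $x$. For $x=0$ and small $r$, the functions $q-(\varphi(r\,\cdot)-\varphi(0))/r$ on $S^5$ are $C^1$-close to $q$. Hence the part of the set lying in a small ball $B(0,\rho)$ is homeomorphic to $(0,\rho)\times\operatorname{int}N$, which is acyclic.

Thus the homological subdifferential is not the largest stable one.

## 9 Comments

1\. The axioms and the uniqueness theorem for $\partial_G$ are due to Ioffe [8, 9]. So is the method of lifting a subdifferential from finite dimensional subspaces, which we follow in § 6. Stability of $\partial_G$ goes back to [7] in finite dimensions and to Jourani [11] for uniform convergence in Banach spaces. The comparison of approximate subdifferentials with Warga's derivate containers [17] is also made in [7].

2\. The closest predecessor of $\partial_T$ is Vichery's subdifferential [16], for which he proves stability and the sum rule on finite dimensional manifolds. It was later identified with the $\gamma$-support of symplectic topology in [1]. Corollary 5.3 and Example 8.4 settle the question suggested by [16, Remark 3.21]. Lemma 3.1 is a homotopy analogue of the microlocal Morse lemma of Kashiwara and Schapira [13].

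3\. The weak slope was introduced by Degiovanni and Marzocchi [6], Katriel [12], and Ioffe and Schwartzman [10]. Gluing local deformations by composition is the method of [5]. The weak slope was known to dominate the distance from $0$ to Clarke's generalized gradient [4], and to the convex subdifferential of Campa and Degiovanni [2]. To our knowledge the equality in Theorem 3.3 and the sum rule of Corollary 4.3 are new. Minimax theory for $\partial_C$ is due to Chang [3], and the use of Ekeland's principle in Theorem 8.1 is standard.

4\. Two devices in § 5 are borrowed from other fields. Representing a noninvertible map by two shears in additional variables is familiar from Hénon maps and reversible computation. Step 3 is a mapping torus construction, in the spirit of Mather's trick of multiplying by a circle [14].

5\. Some limitations should be noted. We do not know whether the additional variables can be omitted in Theorem 5.1. The smoothing constructed there depends on the vector to be excluded, so Remark 5.4 does not assert that a least derivate container exists. The equality of $sf$ with the usual weak slope is asserted only in finite dimensions. Finally, we have not extended $\partial_T$ to lower semicontinuous functions.
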